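\documentclass{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1.2in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage[algoruled]{algorithm2e}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{crl}[thm]{Corollary}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{defi}[thm]{Definition}
\newtheorem{fact}[thm]{Fact}
\newtheorem{hyp}[thm]{Hypothesis}

\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\rej}{\mathrm{rej}}
\newcommand{\odds}{\mathrm{odds}}
\newcommand{\one}{\mathbf{1}}

\title{Solving Marginal MAP Problems on Ising Grids\\ Below and Above the Critical Coupling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Marginal MAP combines optimization with counting, yet an NP oracle suffices to approximate it. Whether it is harder to approximate than its two ingredients is therefore a question about running time. We study this question on the $N$-spin Ising grid with external fields and couplings in $[-\beta,\beta]$, where MAP and marginal inference both take time $2^{O(\sqrt N)}$. Let $\beta_c=\frac12\ln(1+\sqrt2)$ be Onsager's critical coupling. For every $\beta<\beta_c$, we give a deterministic constant-factor approximation in time $2^{O(\sqrt N\log N)}$. For every $\beta>\beta_c$, we rule out worst-case time $2^{N^{1-\Omega(1)}}$, assuming that 3-SAT with $n$ clauses cannot be solved in randomized time $2^{n^{1-\Omega(1)}}$. Under the same assumption, we find the optimal power of $N$ in the exponent for every approximation factor $\exp(N^\gamma)$, $0\le\gamma<1$. It doubles as $\beta$ crosses $\beta_c$. We also show that the partition function of these models has a fully polynomial approximation scheme for $\beta<\beta_c$ and is NP-hard to approximate for $\beta>\beta_c$. The case $\beta=\beta_c$ remains open.
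\end{abstract}

\section{Introduction}

A Marginal MAP (MMAP) problem asks for the decision $a$ that maximizes a sum $\sum_x w(a,x)$ over hidden variables. It contains MAP inference, where nothing is summed, and marginal inference, where nothing is decided. Its exact version is $\mathrm{NP}^{\mathrm{PP}}$-complete \cite{PD04}, and it is generally regarded as harder than either special case.

For approximation, complexity classes no longer express this difference. Xue, Li, Ermon, Gomes and Selman \cite{XLEGS16} showed that an NP oracle gives a constant-factor approximation to MMAP. Their algorithm $\mathtt{XOR\_MMAP}$ replicates the model and adds random parity constraints to each replicate; see \cite{FRS17,LJX23} for related methods. The number of replicates is proportional to the number of decision variables. Since the oracle is implemented by an exponential-time search, this enlargement can be very costly. It leaves open whether approximate MMAP is really more expensive than MAP and marginal inference on the same model, and what makes it so.

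Earlier answers concern the graph. Park and Darwiche \cite{PD04} proved inapproximability on polytrees whose variables have large domains. De Campos \cite{dC11} gave a fully polynomial approximation scheme when both the treewidth and the domains are bounded. Neither result determines the cost on the Ising grid with couplings of mixed sign, a standard benchmark that is also used in \cite{XLEGS16}. On a grid with $N$ spins and external fields, MAP is NP-hard \cite{Bar82}. Variable elimination solves both MAP and marginal inference in time $2^{O(\sqrt N)}$. For MMAP it must eliminate the hidden variables first, which can take time $2^{\Omega(N)}$.

We show that the cost of approximation is governed by the physical phase transition of the grid. Suppose the couplings have absolute value at most $\beta$, and let $\beta_c=\frac12\ln(1+\sqrt2)\approx0.44$. Below $\beta_c$, approximate MMAP costs about as much as MAP. Above $\beta_c$, it can encode a 3-SAT formula almost as large as the whole grid, even with arbitrarily weak fields. Table~\ref{tab} gives the resulting exponents. They are worst-case statements, and do not describe the random instances used in experiments.

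\begin{table}[h]
\centering
\begin{tabular}{lccc}
\toprule
Factor $\exp(N^\gamma)$ & MAP, $\beta>0$ & MMAP, $0<\beta<\beta_c$ & MMAP, $\beta>\beta_c$\\
\midrule
$0\le\gamma\le 1/2$ & $1/2$ & $1/2$ & $1$\\
$1/2\le\gamma<1$ & $1-\gamma$ & $1-\gamma$ & $2(1-\gamma)$\\
\bottomrule
\end{tabular}
\caption{The infimum of the $\alpha$ for which time $2^{O(N^\alpha)}$ suffices. The upper bounds are unconditional. The lower bounds assume Hypothesis~\ref{hyp}. The upper bounds for MAP also hold for marginal inference.}
\label{tab}
\end{table}

Sharp computational transitions are known for approximate counting on general graphs of bounded degree \cite{Wei06,Sly10,SS14}. There the threshold is the critical point of a regular tree. Hardness comes from Sly's gadget, a random graph with two phases whose terminals are almost independent given the phase. Such graphs do not fit in a grid. For planar graphs, Goldberg, Jerrum and McQuillan \cite{GJM15} proved hardness for two-spin systems at sufficiently large activity. De las Cuevas and Cubitt \cite{DC16} showed that Ising grids with fields and unrestricted couplings simulate all spin models. We need a simulation that works arbitrarily close to $\beta_c$ and has only polylogarithmic overhead.

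Both sides of our result come from one correlation inequality. It extends an inequality of Ding, Song and Sun \cite{DSS23} from ferromagnets to couplings of both signs. Below $\beta_c$, it shows that the logarithm of the MMAP objective is nearly a sum of local terms. Above $\beta_c$, we apply it to the Kramers--Wannier dual \cite{KW41} of a ferromagnetic square, which is subcritical. This shows that the square is a gadget in Sly's sense, with exponentially small error. The two ranges meet because $\beta_c$ is the self-dual point. As a by-product, $\beta_c$ also separates polynomial time from NP-hardness for approximate marginal inference on these grids.

\section{Preliminaries}

{\bf Problem Definition} An Ising model on a finite graph has a spin $\sigma_v\in\{\pm1\}$ at each vertex, couplings $J_{uv}$ on the edges, and fields $h_v$. The weight of a configuration is
\[
w(\sigma)=\exp\Big(\sum_{uv}J_{uv}\sigma_u\sigma_v+\sum_v h_v\sigma_v\Big).
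\]
We write $\av{\cdot}_{J,h}$ for expectation under the distribution proportional to $w$, and $\sigma_S=\prod_{v\in S}\sigma_v$.

An \emph{instance} is an Ising model with rational parameters on the $\sqrt N\times\sqrt N$ grid, $N\ge4$. Its spins are divided into decision variables $a$ and hidden variables $x$. Put
\[
Z(a)=\sum_x w(a,x),\qquad \OPT=\max_a Z(a).
\]
The class $\cI(\beta,\eta)$ consists of the instances with all $|J_{uv}|\le\beta$ and all $|h_v|\le\eta$. Zero couplings are allowed. An algorithm has \emph{error} $\Delta$ if it estimates $\ln\OPT$ within $\pm\Delta$, that is, if it approximates $\OPT$ within a factor $e^\Delta$. Exponential running times omit factors polynomial in the input length. The positive constants $c,C$, and those hidden in asymptotic notation, may depend on the fixed parameters $\beta,\eta$ and may change from line to line.

\medskip\noindent
{\bf The Ferromagnetic Model} We use three classical results.

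\begin{fact}[\cite{FKG71}]\label{f:fkg}
If all couplings are nonnegative, then $\av{\sigma_o\mid\sigma_v=1}\ge\av{\sigma_o}$ for all vertices $o,v$.
\end{fact}

\begin{fact}[\cite{Ons44,ABF87,DRT19}]\label{f:sharp}
Let $0\le\beta<\beta_c$. Consider the model on $\{-r,\dots,r\}^2$ with all couplings $\beta$, no field, and all neighboring spins outside the box fixed to $+1$. The mean of the central spin is at most $Ce^{-cr}$.
\end{fact}

\begin{fact}[\cite{Fis66}]\label{f:fkt}
The logarithm of the partition function $\sum_\sigma w(\sigma)$ of a planar Ising model with bounded couplings and no field can be computed within $2^{-j}$ in time polynomial in $j$ and the size of the model.
\end{fact}

\noindent
{\bf Hardness of Satisfiability} Our reductions are unconditional. To turn them into lower bounds on running time, we assume the following.

\begin{hyp}\label{hyp}
For no $\delta>0$ can a bounded-error randomized algorithm decide 3-SAT with $n$ clauses in time $2^{O(n^{1-\delta})}$.
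\end{hyp}

This asks much less than the randomized exponential time hypothesis. For example, it is compatible with an algorithm running in time $2^{n/(\log n)^{100}}$. We also use the nearly linear PCP theorem \cite{BS08,Din07}, combined with degree reduction \cite{PY91}.

\begin{fact}\label{f:pcp}
There are constants $d,\epsilon_0>0$ and a polynomial-time map from 3-CNF formulas $\varphi$ with $n$ clauses to 3-CNF formulas $\varphi'$ with $n'$ clauses, $n\le n'\le n(\log n)^{O(1)}$, with the following properties. Each variable occurs at most $d$ times in $\varphi'$. If $\varphi$ is satisfiable, so is $\varphi'$. Otherwise every assignment violates at least $\epsilon_0n'$ clauses of $\varphi'$.
\end{fact}

\section{LOCAL\_MMAP Algorithm}

\subsection{Subcritical Case}

For a target error $\Delta>0$, put
\[
b=\min\{\sqrt N,\lceil 8\beta N/\Delta\rceil\},\qquad \epsilon=\min\{\Delta,1\}.
\]
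Let $B_r(v)$ be the box of sites at $\ell_\infty$-distance at most $r$ from $v$. Algorithm~\ref{alg} replaces the sum over $x$ by a product of local terms and solves the resulting MAP problem.

\begin{algorithm}[t]
Cut the grid into strips of at most $b$ rows, setting the couplings between strips to $0$\;
Order the hidden sites. For each hidden site $v$, choose $x_v^*\in\{\pm1\}$ with $h_vx_v^*\ge0$\;
Set $r=\lceil C\ln(N/\epsilon)\rceil$ for a sufficiently large constant $C$\;
Let $\tilde p_v(a)$ be the probability that $x_v=x_v^*$ in the model restricted to $B_r(v)$, given the decisions in the box and given $x_u=x_u^*$ for all earlier hidden sites $u$ in the box\;
Maximize $f(a)=\ln w(a,x^*)-\sum_v\ln\tilde p_v(a)$ by dynamic programming along each strip\;
Return the maximum and a maximizer.
\caption{$\mathtt{LOCAL\_MMAP}(w,\Delta)$}\label{alg}
\end{algorithm}

\begin{thm}\label{t:alg}
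Fix $0<\beta<\beta_c$. On instances with $|J_{uv}|\le\beta$ and arbitrary fields, $\mathtt{LOCAL\_MMAP}$ has error at most $\Delta$ and returns a decision $a$ with $\ln Z(a)\ge\ln\OPT-\Delta$. It is deterministic and runs in time $2^{O(b\log(N/\epsilon))}$.
\end{thm}

The algorithm is accurate if distant spins have little influence on each other. Fact~\ref{f:sharp} says this for the ferromagnet without a field. Our models have couplings of both signs, and the decisions act on the hidden spins as fields that we do not control. The next lemma shows that the ferromagnet is nevertheless the worst case.

\begin{lem}\label{l:compare}
On any finite graph, suppose that $|J_{uv}|\le\hat J_{uv}$ for all edges and $|h_v-h'_v|\le 2H_v$ for all vertices. Then for every vertex $o$,
\[
\big|\av{\sigma_o}_{J,h}-\av{\sigma_o}_{J,h'}\big|\le 2\av{\sigma_o}_{\hat J,H}.
\]
\end{lem}

For nonnegative $J$ this is due to Ding, Song and Sun \cite{DSS23}. We follow their plan of an induction that interpolates, at one vertex, between equal fields and opposite fixed spins. The step below uses positivity only for the model on the right-hand side.

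\begin{proof}
We use induction on the number of vertices and, for a given number of vertices, on the size of the support of $H$. If $H=0$, both sides vanish. Otherwise choose $v$ with $H_v>0$. Replacing $\sigma_v$ by $-\sigma_v$ in the two models on the left preserves the assumptions and the left-hand side. So we may assume that $\delta=(h_v-h'_v)/2$ lies in $[0,H_v]$.

Let $H^0$ be $H$ with its value at $v$ set to zero, and define
\[
M_0=\av{\sigma_o}_{\hat J,H^0},\qquad
M_1=\av{\sigma_o\mid\sigma_v=1}_{\hat J,H^0},\qquad
\tanh\hat\theta=\av{\sigma_v}_{\hat J,H^0}.
\]
By Fact~\ref{f:fkg}, $M_0\le M_1$. Restoring $H_v$ multiplies the relative weight of the event $\sigma_v=1$ by $e^{2H_v}$. Hence
\begin{equation}\label{e:ref}
\av{\sigma_o}_{\hat J,H}=\frac{M_0+(\hat t-1)M_1}{\hat t},\qquad\text{where}\quad
\hat t=1+\frac{e^{2H_v}-1}{1+e^{-2\hat\theta}}.
\end{equation}

For the two models on the left, define the affine function
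\begin{align*}
D(p,q)={}&p\,\av{\sigma_o\mid\sigma_v=-1}_{J,h}+(1-p)\av{\sigma_o\mid\sigma_v=1}_{J,h}\\
&-q\,\av{\sigma_o\mid\sigma_v=1}_{J,h'}-(1-q)\av{\sigma_o\mid\sigma_v=-1}_{J,h'}.
\end{align*}
It does not depend on the fields at $v$. It equals the difference of the two means of $\sigma_o$ when $p$ is the probability of $\sigma_v=-1$ in the first model and $q$ is the probability of $\sigma_v=1$ in the second. We bound $D$ on a curve and at a point.

\textbf{Equal fields at $v$:} Replace both $h_v$ and $h'_v$ by a number $y$. The two means of $\sigma_v$ become $\tanh(y+\psi)$ and $\tanh(y+\psi')$, where $\psi,\psi'$ do not depend on $y$. Put $\theta=(\psi-\psi')/2$ and $\odds(p)=p/(1-p)$. As $y$ ranges over $\mathbb R$, the pair $(p,q)$ traces the whole curve
\[
\Gamma=\{(p,q)\in(0,1)^2:\ \odds(p)\,\odds(q)=e^{-4\theta}\}.
\]
The induction hypothesis for $H^0$ gives $|D|\le2M_0$ on $\Gamma$. Applied to the vertex $v$ with $y=-(\psi+\psi')/2$, it also gives $\theta\le\hat\theta$.

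\textbf{Opposite spins at $v$:} At $(p,q)=(0,0)$ the spin $\sigma_v$ is $+1$ in the first model and $-1$ in the second. After deleting $v$, the fields at $u$ are $h_u+J_{uv}$ and $h'_u-J_{uv}$. They differ by at most $2(H_u+\hat J_{uv})$. So the induction hypothesis gives $|D(0,0)|\le2M_1$ if $o\ne v$. The same bound holds if $o=v$, since then $M_1=1$.

\textbf{Interpolation:} Let $(p,q)$ be the pair for the original fields, and put $P=\odds(p)$ and $Q=\odds(q)$. Then $PQ=e^{-4\theta-4\delta}\le e^{-4\theta}$. By continuity, there is $t\in[1,1/\max\{p,q\})$ with $(tp,tq)\in\Gamma$. Since $\odds(tp)=tP/(1-(t-1)P)$, this means that
\[
t^2=e^{4\delta}\big(1-(t-1)P\big)\big(1-(t-1)Q\big)\le e^{4\delta}\big(1-(t-1)\sqrt{PQ}\big)^2,
\]
where we used $P+Q\ge2\sqrt{PQ}$. Both $(t-1)P$ and $(t-1)Q$ are less than $1$, so taking square roots gives $t\le e^{2\delta}-(t-1)e^{-2\theta}$. Therefore
\[
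t\le1+\frac{e^{2\delta}-1}{1+e^{-2\theta}}\le\hat t.
\]
Finally, $D(p,q)=\frac1tD(tp,tq)+(1-\frac1t)D(0,0)$. Together with $M_0\le M_1$, this gives
\[
|D(p,q)|\le2\,\frac{M_0+(t-1)M_1}{t}\le2\,\frac{M_0+(\hat t-1)M_1}{\hat t},
\]
and \eqref{e:ref} completes the induction.
\end{proof}

\begin{lem}\label{l:decay}
Fix $\beta<\beta_c$. Consider two Ising models on finite subgraphs of $\mathbb Z^2$, with couplings in $[-\beta,\beta]$, arbitrary fields, and possibly some spins fixed. Suppose that inside $B_r(o)$ they have the same sites, couplings, fields and fixed spins. Then their means of $\sigma_o$ differ by at most $Ce^{-cr}$.
\end{lem}

\begin{proof}
We may assume that $\sigma_o$ is not fixed. Condition each model on arbitrary values of its spins outside the box. Absorb all fixed spins into the fields of their neighbors, and put isolated spins at the vacant sites of the box. We obtain two models on $B_r(o)$ with the same couplings. Their fields at $v$ differ by at most $2H_v$, where $H_v$ is $\beta$ times the number of lattice neighbors of $v$ outside the box. With $\hat J\equiv\beta$, the model $(\hat J,H)$ is the one in Fact~\ref{f:sharp}. Apply Lemma~\ref{l:compare} and average over the conditioning.
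\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:alg}]
If $b=\sqrt N$, no edge is cut. Otherwise at most $N/b$ edges are cut, so every $\ln Z(a)$ changes by at most $\beta N/b\le\Delta/8$. In the cut model, let $p_v(a)$ be the probability that $x_v=x_v^*$, given $a$ and given $x_u=x_u^*$ for all earlier $u$. As in \cite{Wei06,GK09}, the chain rule gives
\[
\ln Z(a)=\ln w(a,x^*)-\sum_v\ln p_v(a).
\]
Since $h_vx^*_v\ge0$, both $p_v(a)$ and $\tilde p_v(a)$ are at least $1/(1+e^{8\beta})$. Lemma~\ref{l:decay} then gives $|\ln p_v(a)-\ln\tilde p_v(a)|\le Ce^{-cr}\le\epsilon/(8N)$. Allowing $\Delta/4$ for rounding, the computed $f(a)$ is within $\Delta/2$ of the original $\ln Z(a)$ for every $a$. Both guarantees follow.

Each value $\tilde p_v(a)$ is found in time $2^{O(r)}$ by eliminating the box row by row. Each term of $f$ involves at most $2r+1$ consecutive columns of one strip. A dynamic program that remembers the decisions in these columns has $2^{O(br)}$ states.
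\end{proof}

\subsection{Extension to Arbitrary Couplings}

Without decay of correlations, we can still cut the grid into pieces, as is usual for planar problems \cite{Bak94}. Strips suffice for MAP and marginal inference. For MMAP we use squares.

\begin{prop}\label{p:cut}
Fix any $\beta>0$. On instances with $|J_{uv}|\le\beta$, error $\Delta$ can be achieved in time $2^{O(b)}$ for MAP and for marginal inference, and in time $2^{O(b^2)}$ for MMAP.
\end{prop}

\begin{proof}
For the first two problems, cut into strips as above and eliminate each strip column by column. For MMAP, cut into pieces with both sides at most $b$ and solve each by enumeration. If anything is cut, every $\ln Z(a)$ changes by at most $2\beta N/b\le\Delta/4$.
\end{proof}

\section{Reduction from 3-SAT}

We now show that, under Hypothesis~\ref{hyp}, enumeration in squares is essentially optimal as soon as $\beta>\beta_c$.

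\begin{thm}\label{t:red}
Fix $\beta>\beta_c$ and $\eta>0$. A deterministic polynomial-time algorithm maps each 3-CNF formula $\varphi$ with $n$ clauses, $n$ sufficiently large, to a number $\Theta$ and an instance in $\cI(\beta,\eta)$ with at most $n(\log n)^{O(1)}$ spins, such that:
\begin{itemize}
\item If $\varphi$ is satisfiable, then $\ln\OPT\ge\Theta$.
\item If $\varphi$ is unsatisfiable, then $\ln\OPT\le\Theta-c\sqrt n$.
\end{itemize}
\end{thm}

\begin{thm}\label{t:main}
Fix $\beta,\eta>0$ and $\gamma\in[0,1)$, and put $\kappa=\min\{1/2,1-\gamma\}$. Let $\alpha^*$ be the infimum of the $\alpha>0$ for which a bounded-error randomized algorithm achieves error $N^\gamma$ on $\cI(\beta,\eta)$ in time $2^{O(N^\alpha)}$. Under Hypothesis~\ref{hyp},
\[
\alpha^*=\begin{cases}\kappa&\text{if }\beta<\beta_c,\\ 2\kappa&\text{if }\beta>\beta_c.\end{cases}
\]
Under the same hypothesis, the corresponding exponent for MAP is $\kappa$ for every $\beta$. The upper bounds need no hypothesis.
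\end{thm}

Here is the idea. In a MAP problem, the two halves of the grid interact through one assignment to the $\sqrt N$ spins between them. In an MMAP problem, these spins can be summed, and can then carry a random address together with the decision bit stored at that address. The sum runs over all addresses while the decisions stay fixed. In this way a narrow channel compares many decisions. We first build such channels from strong couplings. We then replace each spin by a small ferromagnetic square, whose two phases play the roles of $+1$ and $-1$.

\subsection{Strong Coupling Case}

\begin{defi}
A \emph{controlled grid} of strength $W\ge1$ is a square grid with rational couplings $K_{uv}\in[-W,W]$, fields $g_v\in[-W,W]$, and control ranges $W_v\in[0,W]$. Its value is $Y^*=\max\{Y(\theta):\theta_v=\pm W_v\text{ for all }v\}$, where
\[
Y(\theta)=\sum_{s}\exp\Big(\sum_{uv}K_{uv}s_us_v+\sum_v(g_v+\theta_v)s_v\Big)
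\]
and the sum is over all $\pm1$ configurations.
\end{defi}

\noindent
{\bf Circuits on the Grid} Write $z_v=(1+s_v)/2\in\{0,1\}$. In a \emph{grid circuit}, each site is either \emph{free} or has a prescribed value. The prescribed value is one of the following:
\begin{itemize}
\item a constant, or an input bit $y_i$, with one site for each input bit;
\item the value of a neighboring site, or its negation;
\item the output of an AND gate. Such a gate occupies a unit square with bits $z_1,z_2,z_3,z_4$ in cyclic order, and prescribes $z_1z_2$ for both $z_3$ and $z_4$.
\end{itemize}
The dependencies must be acyclic. Unused sites count as free. Some sites are marked as \emph{verdicts}. In a configuration $z$, a site is \emph{faulty} if it differs from the value prescribed for it in $z$, and a verdict \emph{rejects} if it is $0$. Given $y$, acyclicity makes the configurations correspond bijectively to the pairs $(\rho,F)$, where $\rho$ lists the free bits and $F$ is the set of faulty sites. Let $\rej(\rho,F)$ be the number of rejecting verdicts.

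Define a penalty $E(z,y)$ as follows. Each verdict $z_v$ contributes $1-z_v$. Each site of the first two kinds contributes the square of its difference from its prescribed value. Each AND gate contributes
\[
2\big[z_1z_2-2z_2z_3-2z_1z_4+3z_3+3(z_3-z_4)^2\big].
\]
The bracket is $0$ when $z_3=z_4=z_1z_2$ and is at least $1$ otherwise. Thus
\begin{equation}\label{e:penalty}
E\ge|F|+\rej(\rho,F),\qquad\text{and $E=0$ when the right-hand side is $0$.}
\end{equation}
In the spins $s$, the penalty is quadratic with bounded coefficients, and couples only neighbors. An input bit appears only in the term $\frac12-\frac12(2y_i-1)s_v$. Hence for an integer $\lambda\ge1$, the quantity $\max_y\sum_ze^{-\lambda E(z,y)}$ is a known factor times the value of a controlled grid of strength $O(\lambda)$.

A Boolean circuit of size $m$ can be drawn in polynomial time as a grid circuit in a square of side $m^{O(1)}$. Its incoming wires may be placed in any order on the left and top sides, and its outgoing wires in any order on the right and bottom sides. To do this, evaluate one gate per layer, and bring its operands together by swaps of adjacent wires. Implement each swap by a constant-size planar circuit \cite{Gol77}. The result is planar and acyclic, and we draw its wires as paths of copies.

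\begin{lem}\label{l:strong}
A polynomial-time algorithm maps each 3-CNF formula $\varphi$ with $n$ clauses, $n$ sufficiently large, to a number $\Theta_0$ and a controlled grid with $N_0\le n(\log n)^{O(1)}$ sites and strength $O(\log n)$. If $\varphi$ is satisfiable then $\ln Y^*\ge\Theta_0$. Otherwise $\ln Y^*\le\Theta_0-c\sqrt n$.
\end{lem}

\begin{proof}
Let $\varphi'$ and $n'$ be given by Fact~\ref{f:pcp}.

\textbf{Step 1: Constraints within lines.} Take a $q\times q$ array of cells, with $q$ a sufficiently large constant times $\sqrt{n'}$. A \emph{line} is a row or a column. Place the literal occurrences of $\varphi'$ in distinct cells in two ways. In the first placement, the occurrences of each variable share a row. In the second, the occurrences in each clause share a row. Both are possible because these groups have bounded size. Let $\pi$ be a permutation of the cells that takes the first placement to the second.

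We can write $\pi=\pi_3\pi_2\pi_1$, where $\pi_1,\pi_3$ preserve every row and $\pi_2$ preserves every column. This is classical three-stage routing \cite{Ben65}. Indeed, join the source row of each cell to its target row. This gives a $q$-regular bipartite multigraph. Color its edges properly with $q$ colors, and route each cell through the column given by its color.

Give each cell $i$ four input bits $y^0_i,\dots,y^3_i$, and impose these constraints:
\begin{itemize}
\item In the first placement, consecutive occurrences of a variable have equal bits $y^0$.
\item For every cell $i$ and $j=1,2,3$, we have $y^j_{\pi_j(i)}=y^{j-1}_i$.
\item In the second placement, each clause is satisfied when its variables are read from $y^3$.
\end{itemize}
Each constraint involves at most three bits in a single line, to which we assign it. We can do this with at most $4q$ constraints per line. Each cell takes part in $O(1)$ constraints.

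If $\varphi'$ is satisfiable, some $y$ meets all the constraints. In the other direction, given $y$, assign to each variable the bit $y^0$ of its first occurrence. If this assignment violates a clause, then some constraint is violated: an equality for one of its variables, a step on the route of one of its occurrences, or the clause constraint itself. Each constraint accounts for at most $d$ clauses. So if $\varphi$ is unsatisfiable, every $y$ violates at least $\epsilon_0n'/d$ constraints.

\textbf{Step 2: One random test per line.} We use the clause-selector chain of Park and Darwiche \cite{PD04} in every line. Let $M$ be the power of two in $[4q,8q)$, and give the constraints of a line distinct numbers in $\{1,\dots,M\}$. The first cell of the line reads an index in this range from free bits. A message then travels along the line, rightward or downward. It holds the index, three registers, and a truth table on three bits, which initially is identically true. A cell that takes part in the indexed constraint writes its relevant bits and the truth table of that constraint into the message. The last cell evaluates the table on the registers, and the result is the verdict of the line. Without faults, the line rejects exactly when its index names a violated constraint.

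Each cell is a circuit of size $O(\log q)$. Draw all cells in squares of the same size, with matching wire positions. This gives a grid circuit with $N_0=q^2(\log q)^{O(1)}$ sites. Let $f$ be its number of free sites, and take $\lambda=\lceil\ln(8N_0)\rceil$.

\textbf{Step 3: The gap.} If $y$ meets all constraints, then every pair $(\rho,\emptyset)$ has penalty zero, so $\sum_ze^{-\lambda E}\ge2^f$.

Suppose that $\varphi$ is unsatisfiable, and fix any $y$. In a cell without faults, the outgoing row message does not depend on the incoming column message, and vice versa. So a line whose cells have no faults gives the same verdict as it does when $F=\emptyset$. Each fault lies in two lines, and therefore $\rej(\rho,F)\ge\rej(\rho,\emptyset)-2|F|$. By \eqref{e:penalty},
\[
e^{-\lambda E}\le(8N_0)^{-|F|}\,2^{-\rej(\rho,F)}\le(2N_0)^{-|F|}\,2^{-\rej(\rho,\emptyset)}.
\]
We have $\sum_F(2N_0)^{-|F|}\le e^{1/2}<2$. Let $v_\ell$ be the number of violated constraints in line $\ell$. For uniform $\rho$, the indices of the lines are independent and uniform. Hence
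\[
\sum_ze^{-\lambda E}\le2^{f+1}\prod_\ell\Big(1-\frac{v_\ell}{2M}\Big)\le2^{f+1}\exp\Big(-\frac{\epsilon_0n'}{2dM}\Big).
\]
Since $M=O(\sqrt{n'})$ and $n'\ge n$, the lemma follows.
\end{proof}

\subsection{Extension to Every Supercritical Coupling}

The next theorem removes the strong couplings. For $W=O(\log N_0)$ its overhead is polylogarithmic.

\begin{thm}\label{t:sim}
Fix $\beta>\beta_c$ and $\eta>0$. Given a controlled grid with $N_0$ sites and strength $W$, we can compute a number $\Phi$ and an instance in $\cI(\beta,\eta)$ with $O(N_0(W+\log N_0)^4)$ spins such that
\[
|\ln\OPT-\Phi-\ln Y^*|\le1.
\]
The time is polynomial in $W$ and the input length. If all control ranges are zero, the instance has no decision variables.
\end{thm}

By decreasing the parameters, we may assume that $\beta$ and $\eta$ are rational and that $\eta\le\beta$. A \emph{block} is the Ising model on $\{0,\dots,L\}^2$ with all couplings $\beta$, no field, and no fixed spins. We show that well-separated spins on its boundary behave like independent noisy copies of a single hidden sign.

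\begin{lem}\label{l:block}
There is a constant $\mu\in(0,1]$, depending only on $\beta>\beta_c$, with the following property. Let $r\ge1$ be an integer. Let $U$ be a set of at least three boundary sites of a block, any two at distance at least $5r$ along the boundary. In time polynomial in $L$, we can compute numbers $\mu_u\ge\mu$, $u\in U$, such that for every $S\subseteq U$ of even size,
\[
\Big|\ln\av{\sigma_S}-\sum_{u\in S}\ln\mu_u\Big|\le CL^2e^{-cr}.
\]
\end{lem}

\begin{proof}
\textbf{Step 1: Duality.} Put $t=\tanh\beta$ and define $\beta^*$ by $e^{-2\beta^*}=t$. Since $\tanh\beta_c=\sqrt2-1=e^{-2\beta_c}$, we have $0<\beta^*<\beta_c$. For a set $F$ of edges, let $\partial F$ be the set of vertices of odd degree in $F$. Expanding $\prod_{uv}(1+t\sigma_u\sigma_v)$ gives
\[
\av{\sigma_S}=\sum_{\partial F=S}t^{|F|}\Big/\sum_{\partial F=\emptyset}t^{|F|}.
\]
Place a dual spin $\tau_f$ on each of the $L^2$ inner faces. For a boundary edge $e$, let $f(e)$ be its inner face. For a real vector $\xi$ indexed by the $4L$ boundary edges, define
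\[
Z^*(\xi)=\sum_\tau\exp\Big(\beta^*\sum_{f\sim f'}\tau_f\tau_{f'}+\beta^*\sum_e\xi_e\tau_{f(e)}\Big),
\]
and write $\av{\cdot}^*_\xi$ for the corresponding expectation.

Since $|S|$ is even, there is a $\pm1$ vector $\xi^S$ that changes sign along the boundary exactly at the sites of $S$. Regard $\xi^S_e$ as a spin on the outer side of $e$. Map $\tau$ to the set $F$ of edges whose two sides disagree. Counting sign changes around each vertex shows that $\partial F=S$. The map is injective. There are $2^{L^2}$ sets with $\partial F=S$, because the cycle space has dimension $L^2$, so the map is a bijection. The weight of $\tau$ in $Z^*(\xi^S)$ is $t^{|F|}$ times a constant that does not depend on $S$. Hence
\begin{equation}\label{e:dual}
\av{\sigma_S}=Z^*(\xi^S)/Z^*(\one).
\end{equation}

\textbf{Step 2: Locality in the dual.} Turning on the boundary fields gradually gives
\[
\ln Z^*(\xi)-\ln Z^*(0)=\sum_e\phi_e(\xi),\qquad
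\phi_e(\xi)=\beta^*\xi_e\int_0^1\av{\tau_{f(e)}}^*_{y\xi}\,dy.
\]
Flipping all dual spins shows that $\phi_e(-\xi)=\phi_e(\xi)$. Distance along the boundary of a square is at most twice the $\ell_\infty$-distance. So Lemma~\ref{l:decay}, applied at $\beta^*$, has the following consequence. If two $\pm1$ vectors $\xi,\xi'$ agree, up to a common sign, on all edges within distance $j$ of $e$ along the boundary, then
\begin{equation}\label{e:local}
|\phi_e(\xi)-\phi_e(\xi')|\le Ce^{-cj}.
\end{equation}

For $u\in U$, let $A_u$ consist of the $r$ boundary edges on each side of $u$. These sets are disjoint. Choose any other site $u'\in U$, and define
\[
\nu_u=\sum_{e\in A_u}\big(\phi_e(\xi^{\{u,u'\}})-\phi_e(\one)\big).
\]
By \eqref{e:local}, the $j$-th edge on either side of $u$ contributes at most $Ce^{-c(j-1)}$ in absolute value. Thus $|\nu_u|\le\ln(1/\mu)$ for a rational constant $\mu\in(0,1]$ that depends only on $\beta$.

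Now fix $S$. If $e\in A_u$ for some $u\in S$, then $\xi^S=\pm\xi^{\{u,u'\}}$ within distance $r$ of $e$. For every other boundary edge $e$, we have $\xi^S=\pm\one$ within distance $r$ of $e$. Summing \eqref{e:local} over the boundary and using \eqref{e:dual}, we obtain
\begin{equation}\label{e:nu}
\Big|\ln\av{\sigma_S}-\sum_{u\in S}\nu_u\Big|\le CLe^{-cr}.
\end{equation}

\textbf{Step 3: Computation.} For distinct $u,v,v'\in U$, inequality \eqref{e:nu} shows that
\[
\tfrac12\big(\ln\av{\sigma_u\sigma_v}+\ln\av{\sigma_u\sigma_{v'}}-\ln\av{\sigma_v\sigma_{v'}}\big)
\]
is within $O(Le^{-cr})$ of $\nu_u$. Adding an edge $uv$ of coupling $1$ through the outer face keeps the block planar, and multiplies its partition function by $\cosh1+\av{\sigma_u\sigma_v}\sinh1$. Also, $\av{\sigma_u\sigma_v}\ge e^{-8\beta^*L}$ by \eqref{e:dual}. So Fact~\ref{f:fkt} lets us evaluate the expression above within $e^{-cr}$ in time polynomial in $L$. Let $\mu_u$ be the larger of its exponential and $\mu$. Then $|\ln\mu_u-\nu_u|=O(Le^{-cr})$. Since $|S|\le4L$, the lemma follows from \eqref{e:nu}.
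\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:sim}]
For a sufficiently large constant $C'$, put
\[
k=\Big\lceil\frac{W}{\mu^2\tanh\beta\,\tanh(\eta/2)}\Big\rceil,\qquad
r=\lceil C'(k+\ln N_0)\rceil,\qquad L=5r(3k+1).
\]
On each side of a block, call the $3k$ sites at positions $5r,10r,\dots,15kr$ its \emph{ports}. Let $U$ be the set of all $12k$ ports, and compute the numbers $\mu_u$ of Lemma~\ref{l:block}.

\textbf{Step 1: The law of the ports.} Odd correlations in a block vanish by symmetry. So the law of the port spins is
\[
P(\omega)=2^{-|U|}\sum_{|S|\text{ even}}\omega_S\av{\sigma_S}.
\]
Compare it with the function
\begin{equation}\label{e:mix}
\tilde P(\omega)=2^{-|U|}\sum_{|S|\text{ even}}\omega_S\prod_{u\in S}\mu_u
=\frac12\sum_{s=\pm1}\ \prod_{u\in U}\frac{1+\mu_us\,\omega_u}2.
\end{equation}
Note that $L=O(r^2)$, so the error in Lemma~\ref{l:block} is less than $1$. Since $0<\av{\sigma_S}\le1$ for even $|S|$, that lemma gives $|P(\omega)-\tilde P(\omega)|\le CL^2e^{-cr}$. Given all other spins, a spin takes either value with probability at least $1/(1+e^{8\beta})$. Hence $P(\omega)\ge(1+e^{8\beta})^{-12k}$. For large $C'$, it follows that $\tilde P$ is positive and
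\begin{equation}\label{e:ratio}
|\ln\tilde P(\omega)-\ln P(\omega)|\le\frac1{2N_0}\qquad\text{for every }\omega.
\end{equation}

\textbf{Step 2: The instance.} Replace each site $v$ of the controlled grid by a block of hidden spins. Leave a corridor one site wide to the right of each block and below it. The new grid has $N_0(L+2)^2=O(N_0(W+\log N_0)^4)$ sites. We add three kinds of interaction, using each port at most once. Each contributes the stated factor to the weight, up to a known positive constant.
\begin{itemize}
\item \emph{Couplings.} For an edge $vv'$, use the first $k$ pairs $u,u'$ of facing ports of the two blocks. Join the hidden corridor spin between them to $u$ with coupling $\beta$, and to $u'$ with a coupling $J$. Summing out that spin gives $1+\tanh\beta\,\tanh J\,\omega_u\omega_{u'}$. Choose $J$ so that $\mu_u\mu_{u'}\tanh\beta\,\tanh J=\tanh(K_{vv'}/k)$.
\item \emph{Fields.} At each of the next $k$ ports $u$ on the right side of block $v$, put a field $h$. This gives $1+\omega_u\tanh h$. Choose $h$ so that $\mu_u\tanh h=\tanh(g_v/k)$.
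\item \emph{Decisions.} If $W_v>0$, consider each of the last $k$ ports $u$ on the right side of block $v$. Make the adjacent corridor spin a decision variable $a_u$, joined to $u$ with a coupling $J$. This gives $1+a_u\omega_u\tanh J$. Choose $J$ so that $\mu_u\tanh J=\tanh(W_v/k)$.
\end{itemize}
By the choice of $k$, all these $J$ and $h$ exist and have absolute value at most $\eta/2$. All remaining couplings and fields are zero, and all remaining corridor spins are hidden.

\textbf{Step 3: Summing out the blocks.} Up to a known constant, $Z(a)$ is the sum, over all port spins, of one factor $P$ per block times the positive factors listed above. By \eqref{e:ratio}, replacing every $P$ by $\tilde P$ changes $\ln Z(a)$ by at most $1/2$.

Expand each $\tilde P$ by \eqref{e:mix}, which introduces one sign $s_v$ per block. The product of the listed factors is affine in each port spin. Summing over $\omega_u$ therefore replaces it by $\mu_us_v$, where $v$ is the block of $u$. Now use the identity $1+\chi\tanh y=e^{\chi y}/\cosh y$ for $\chi=\pm1$. The result is $e^\Phi Y(\theta)$, where $\Phi$ does not depend on $a$ and
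\[
\theta_v=\frac{W_v}k\sum_{u}a_u\in[-W_v,W_v],
\]
the sum being over the decision ports of block $v$. The function $Y$ is convex. So its maximum over the box $\prod_v[-W_v,W_v]$ is attained at a corner and equals $Y^*$. Every corner arises from some $a$. Hence $|\ln\OPT-\Phi-\ln Y^*|\le1/2$.

The constant $e^\Phi$ is made of powers of two, hyperbolic cosines, and the partition function of a block. By Fact~\ref{f:fkt}, we can compute $\Phi$ within $1/4$. Finally, round the chosen $J$ and $h$ to rationals in $[-\eta,\eta]$, with total absolute change at most $1/4$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:red}]
Apply Theorem~\ref{t:sim} to the controlled grid of Lemma~\ref{l:strong}, and take $\Theta=\Theta_0+\Phi-1$. The number of sites grows by a factor $O(\log^4n)$, and the gap shrinks by at most $2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:main}]
For $\Delta=N^\gamma$ we have $b=O(N^\kappa)$. So the upper bounds follow from Theorem~\ref{t:alg} and Proposition~\ref{p:cut}.

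For the lower bounds we use two reductions. Each maps a formula with $n$ clauses to an instance with $N_1=n^{j+o(1)}$ spins and a gap of at least $N_1^{1/2-o(1)}$ in $\ln\OPT$. For $\beta>\beta_c$, Theorem~\ref{t:red} does this with $j=1$. For every $\beta>0$, the reduction in the appendix does it with $j=2$ and no hidden variables. It remains to show that such a reduction forces the exponent to be at least $2\kappa/j$.

Fix a small $\zeta>0$. Tile a grid of $N=N_1^{1/(2\kappa)+\zeta+o(1)}$ sites with copies of the instance, with zero couplings between the copies. The values $\ln\OPT$ add, so the gap is now at least $N\cdot N_1^{-1/2-o(1)}$. The allowed error is
\[
N^\gamma\le N^{1-\kappa}=N\cdot N_1^{-1/2-\kappa\zeta+o(1)},
\]
which is less than a third of the gap for large $n$. An algorithm with time $2^{O(N^\alpha)}$ thus decides the formula in time
\[
2^{n^{j\alpha(1/(2\kappa)+\zeta)+o(1)}}.
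\]
If $\alpha<2\kappa/j$ and $\zeta$ is small enough, this contradicts Hypothesis~\ref{hyp}.
\end{proof}

The lower bounds also apply to algorithms that only return a decision with $\ln Z(a)\ge\ln\OPT-N^\gamma$. For $j=1$, we can evaluate that decision copy by copy in time $2^{O(\sqrt{N_1})}=2^{n^{1/2+o(1)}}$. For $j=2$, we can evaluate it in polynomial time.

\medskip\noindent
{\bf Marginal Inference and NP Oracles} The same threshold determines whether the inner sum needs an oracle at all. The next statement does not use Hypothesis~\ref{hyp}.

\begin{crl}\label{c:count}
Fix $\beta,\eta>0$.
\begin{itemize}
\item If $\beta<\beta_c$, then on $\cI(\beta,\eta)$ the value $Z(a)$ can be approximated within a factor $1+\epsilon$ deterministically, in time polynomial in the input length and $1/\epsilon$. Hence MMAP can be approximated within $1+\epsilon$ in deterministic polynomial time with NP queries whose witness is just $a$.
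\item If $\beta>\beta_c$, then any Boolean circuit $R(y,x)$ of size $m$ can be mapped in polynomial time to a number $\Phi$ and an instance in $\cI(\beta,\eta)$ such that, for some $\zeta\in(0,e^{-m}]$,
\[
\Big|\ln\OPT-\Phi-\ln\Big(\zeta+\max_y\sum_xR(y,x)\Big)\Big|\le2.
\]
Moreover, approximating the partition function on $\cI(\beta,\eta)$ within any constant factor is NP-hard.
\end{itemize}
\end{crl}

\begin{proof}
For the first claim, evaluate the function $f(a)$ of Algorithm~\ref{alg} without cutting any edges. This takes time $2^{O(r)}=(N/\epsilon)^{O(1)}$. An NP oracle can maximize the computed function by binary search.

For the second claim, draw $R$ as a grid circuit with $N_0\ge m$ sites. Its input bits are $y$, the bits $x$ are free, and its output is the only verdict. Take $\lambda=2N_0$. If $f'$ sites are unused, there are $2^{f'}\sum_xR(y,x)$ configurations of penalty zero. By \eqref{e:penalty}, all other configurations together have weight at most $2^{N_0}e^{-2N_0}\le e^{-m}$. Apply Theorem~\ref{t:sim} and absorb the known factors into $\Phi$. If there are no inputs $y$, the instance has no decision variables. For large $m$, a constant-factor estimate of its partition function then decides whether $R$ is satisfiable.
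\end{proof}

So below $\beta_c$, the oracle queries need neither replicates nor parity constraints. Above $\beta_c$, the grid already contains, up to a constant factor, the general binary problem for which $\mathtt{XOR\_MMAP}$ was designed.

\section{Conclusion}

We have compared the worst-case cost of approximate Marginal MAP with that of MAP on Ising grids with fields and couplings of both signs. Assuming that 3-SAT has no $2^{n^{1-\Omega(1)}}$-time randomized algorithm, the two problems have the same exponent below the critical coupling, and the exponent of Marginal MAP is twice as large above it. Decay of correlations gives the algorithm, and the same decay in the dual model gives the reduction.

Our proofs do not cover the critical point itself, where neither the model nor its dual has exponential decay. The reduction also needs nonzero fields, however weak. It would be interesting to know what happens without fields, in higher dimensions, and for randomly drawn couplings.

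\section*{Appendix}

\subsection*{The Reduction to MAP Used in Theorem~\ref{t:main}}

Fix $\beta,\eta>0$. We map a formula $\varphi$ with $n$ clauses to an instance in $\cI(\beta,\eta)$ with $n^{2+o(1)}$ spins, no hidden variables, and a gap of $\Omega(n)$ in $\ln\OPT$. The argument is in the style of Marx's lower bounds for planar approximation schemes \cite{Mar07}.

Take $\varphi'$ and $n'$ from Fact~\ref{f:pcp}. Build a grid circuit from constant-size cells, with one row of cells for each variable and one column for each clause. A row reads a free bit in its first cell and passes it to the right. A column passes downward the OR of the literals of its clause that it has met, and ends in a verdict. After padding to a square, the circuit has $O(n'^2)$ sites.

If $\varphi$ is satisfiable, the minimum penalty is $0$. Otherwise consider any configuration $(\rho,F)$. The assignment given by $\rho$ violates at least $\epsilon_0n'$ clauses. Such a clause rejects unless there is a fault in its column or in the row of one of its variables. One fault affects at most $d+1$ clauses in this way. Hence $\rej(\rho,F)+(d+1)|F|\ge\epsilon_0n'$, and \eqref{e:penalty} gives
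\[
E\ge\frac{\epsilon_0n'}{d+1}.
\]
Make every site a decision variable, and take $w$ proportional to $e^{-\lambda E}$. The coefficients of $E$ are bounded, so a small enough rational constant $\lambda>0$ puts this instance in $\cI(\beta,\eta)$. The gap in $\ln\OPT$ is at least $\lambda\epsilon_0n'/(d+1)$.

\end{document}
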